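# Nonsmooth Stable Manifolds of Smooth Hamiltonian Systems in Convex Problems of Lagrange

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strictly concave–convex Hamiltonian with finite Lagrangians, the trajectories tending to the saddle point are known to fill the graph of a homeomorphism, the negative gradient of an infinite-horizon value function. We ask how much more is true when the Hamiltonian is smooth and its two diagonal Hessian blocks are definite except possibly at the saddle point. For every number $n\ge2$ of state variables, we construct such a Hamiltonian of class $C^\infty$ whose stable manifold is nowhere $C^1$. For $n=2$, one second-order property survives: almost everywhere, the Hessian of the value function is the least or the greatest limit of the nearby Hessians. For $n=2$ and Hamiltonians equal to $(|p|^2-|x|^2)/2$ outside a compact set, this property characterizes the possible stable manifolds near infinity. The characterization is the same for $C^2$ and for $C^\infty$ Hamiltonians.

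## 1. Introduction

Let $H(x,p)$ be a finite function on $R^n\times R^n$, strictly concave in $x$ and strictly convex in $p$, with a saddle point at the origin and $H(0,0)=0$. We call $H$ *admissible* if, in addition, the Lagrangian $L(x,v)=\sup_p\{p\cdot v-H(x,p)\}$ and its dual $\sup_x\{w\cdot x+H(x,p)\}$ are finite everywhere. Let $K$ be the set of initial points of those solutions of

$$(-\dot p,\dot x)\in\partial H(x,p) \tag{1}$$

which tend to the origin as $t\to+\infty$, and let

$$f(a)=\inf\Big\{\int_0^\infty L(x,\dot x)\,dt \;\Big|\; x(0)=a\Big\}.$$

Rockafellar (Ref. 1, Theorem 4.2) proved that, for admissible $H$, the function $f$ is strictly convex and $C^1$, with minimum $f(0)=0$, that $\nabla f$ is a homeomorphism of $R^n$, and that

$$K=\{(x,-\nabla f(x))\mid x\in R^n\}. \tag{2}$$

In growth models, (2) assigns prices to stocks, and second derivatives of $f$ measure how prices and optimal investment respond to a change of stocks. It is therefore natural to ask what smoothness of $H$ adds to (2).

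Call an admissible $H$ *regular* if, away from the origin, it is $C^2$, with $H_{xx}$ negative definite and $H_{pp}$ positive definite. If this holds at the origin too, the equilibrium is hyperbolic, and the stable manifold theorem makes $f$ as smooth as $H$. See Refs. 2–3 for smoothness results under nondegeneracy assumptions. We allow degeneracy at that one point.

For regular $H$, the gradient $\nabla f$ is locally Lipschitz away from $0$ (Proposition 2.1). For $x\ne0$, let $\mathcal S(x)$ be the nonempty compact set of limits of $\nabla^2f(x_i)$, where $x_i\to x$ through points of differentiability of $\nabla f$. Symmetric matrices are ordered as quadratic forms.

**Theorem 1.1.** Let $n=2$, and let $H$ be regular. Then $\mathcal S(x)$ is totally ordered for every $x\neq0$. For almost every $x$, the matrix $\nabla^2f(x)$ is either the least or the greatest element of $\mathcal S(x)$.

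Our main result is a converse. Put

$$H_0=(|p|^2-|x|^2)/2,\qquad s=(x-p)/2,\qquad w=-(x+p)/2 .$$

Then $H_0=2s\cdot w$, and where $H$ is differentiable, (1) reads

$$\dot s=-H_w/2,\qquad \dot w=H_s/2. \tag{3}$$

Since $x\mapsto x+\nabla f(x)$ is onto and $\nabla f$ is monotone, $K$ is the graph of a Lipschitz function $w(s)$ on $R^n$.

Let $n=2$, $\mathbb T=R/2\pi Z$, $e_\theta=(\cos\theta,\sin\theta)$, and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. We say that $u\in C^{1,1}(\mathbb T)$ is a *trace* of $H$ if $H=H_0$ outside a compact set and

$$w(re_\theta)=u'(\theta)e_\theta^\perp/r\qquad\text{for all large } r. \tag{4}$$

Every regular $H$ equal to $H_0$ outside a compact set has a trace, unique up to a constant (Proposition 2.2). The trace records which solution of the Hamilton–Jacobi equation $|\nabla f|=|x|$ near infinity is the value function.

Let $\mathcal A$ be the class of $u\in C^{1,1}(\mathbb T)$ such that, for almost every $\theta$,

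$$u''(\theta)=\liminf_{a\to\theta}u''(a)\qquad\text{or}\qquad u''(\theta)=\limsup_{a\to\theta}u''(a). \tag{5}$$

The limits are taken through points where $u''$ exists, and the alternative may depend on $\theta$.

**Theorem 1.2.** For $n=2$ and $u\in C^{1,1}(\mathbb T)$, the following are equivalent:

(a) $u\in\mathcal A$;

(b) $u$ is a trace of a regular Hamiltonian;

(c) $u$ is a trace of a regular Hamiltonian which is $C^\infty$ on all of $R^2\times R^2$.

**Theorem 1.3.** For every $n\ge2$, there is a regular Hamiltonian, of class $C^\infty$ on all of $R^n\times R^n$, such that $\mathcal S(x)$ has more than one element whenever $(x_1,x_2)\neq(0,0)$, and $\nabla f$ is nondifferentiable on a residual subset of $R^n$. In particular, $K$ is nowhere a $C^1$ manifold.

The planar $C^\infty$ Hamiltonians that we construct vanish to infinite order at the origin. Their Lagrangians are $C^\infty$, with positive definite Hessian, only away from the origin. We make no claim about analytic Hamiltonians, and we give no classification for $n\ge3$.

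Lipschitz continuity of $\nabla f$ is a conclusion of known type (Refs. 4–5). Theorem 1.1 is closest to Arnaud's work on Green bundles, from which we take the idea of comparing a tangent plane with invariant planes on either side of it. She proved that invariant graphs of symplectic twist maps of the annulus are $C^1$ on a residual set of full measure (Ref. 6; see Ref. 7 for flows). Arnaud and Su identified the Hessian almost everywhere with a Green bundle for weak KAM solutions on the two-torus whose equilibria are hyperbolic (Ref. 8). Theorem 1.1 uses concavity in $x$ in place of hyperbolicity.

As for examples, Baldomá, Fontich, and Martín exhibited stable manifolds of parabolic fixed points having only finitely many derivatives (Ref. 9). Wang constructed a $C^\infty$ twist map with an invariant graph that is nondifferentiable along one orbit (Ref. 10). Those examples are not set in the concave–convex class. Here $C^1$ regularity fails at every point away from the equilibrium when $n=2$, and any trace allowed by (5) can be prescribed. Building smooth convex counterexamples on nested shells is a familiar device (Ref. 11).

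The following example shows that Theorem 1.1 needs continuous second derivatives of $H$. Throughout the paper, $\chi:R\to[0,1]$ is a $C^\infty$ function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Given any $u\in C^{1,1}(\mathbb T)$, put

$$U(re_\theta)=(1-\chi(r/R))u(\theta),\qquad H=H_0-2\chi(|w|/R)\,s\cdot\nabla U(s).$$

Since $s\cdot\nabla U=-(r/R)\chi'(r/R)u(\theta)$, the perturbation is compactly supported and $C^{1,1}$, with second derivatives $O(R^{-2})$. For large $R$, therefore, $H$ is admissible. The curves $s=e^{-t}s_0$, $w=\nabla U(s)$ solve (3), so $u$ is a trace of $H$. But $u\notin\mathcal A$ if $u''$ takes three values, each on a set of positive measure in every arc. Thus $C^{1,1}$ Hamiltonians can mix three values in this way, $C^2$ regular Hamiltonians cannot, and $C^\infty$ regular Hamiltonians can still mix two.

Section 2 proves Theorem 1.1. Section 3 reduces the converse to a problem about curves on a cylinder. Section 4 solves that problem and concludes with the proofs of Theorems 1.2 and 1.3.

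## 2. Second-Order Behavior of the Value Function

From now on we use $q=-p$, $z=(x,q)$, and $G(x,q)=H(x,-q)$. Then $x=s-w$, $q=s+w$, the set $K$ is the graph of $\nabla f$, and the system is

$$\dot x=-G_q,\qquad \dot q=G_x .$$

Let $H$ be regular, and let $\Psi_t$ be the local $C^1$ flow on the complement of the origin. It preserves $K\setminus\{0\}$ in both directions of time. Since $G$ is conserved and is continuous at the origin, $G=0$ on $K$. Convexity in $q$ then gives, along trajectories in $K\setminus\{0\}$,

$$(d/dt)f(x)=-q\cdot G_q\le G(x,0)<0. \tag{6}$$

In particular, $G_q\ne0$ there.

Put $Q(\xi,\eta)=\xi\cdot\eta$. Every nonzero solution of the linearized system satisfies

$$(d/dt)Q(\xi,\eta)=\xi\cdot G_{xx}\xi-\eta\cdot G_{qq}\eta<0. \tag{7}$$

This is the infinitesimal form of Ref. 1, Proposition 4.1.

**Proposition 2.1.** Let $H$ be regular. Then $\nabla f$ is locally Lipschitz away from $0$. If $z=(x,q)\in K\setminus\{0\}$ and $\Psi_tz=(x_t,q_t)$, then $\nabla f$ is differentiable at $x$ if and only if it is differentiable at $x_t$. Moreover, $D\Psi_t(z)$ maps the graphs of the matrices in $\mathcal S(x)$ onto the graphs of those in $\mathcal S(x_t)$.

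**Proof.** Fix $z\in K\setminus\{0\}$ and a small $t>0$. By (7), there is $c>0$ with $Q(D\Psi_t(z)\zeta)\le Q(\zeta)-2c|\zeta|^2$ for all $\zeta$. For $z_1,z_2\in K$ near $z$, monotonicity of $\nabla f$ gives

$$0\le Q(\Psi_tz_1-\Psi_tz_2)\le Q(z_1-z_2)-c|z_1-z_2|^2 .$$

Hence $|q_1-q_2|\le|x_1-x_2|/c$.

It follows that $x\mapsto x_t$ is locally bi-Lipschitz. If $\nabla f$ is differentiable at $x$, then so are $x_t$ and $q_t$, and the derivative of $x_t$ is invertible. Thus $\nabla f$ is differentiable at $x_t$, and $D\Psi_t$ maps one tangent plane to the other. Reversing time and passing to limits gives the remaining assertions. ∎

**Proof of Theorem 1.1.** Differentiating $G(x,\nabla f(x))=0$ and taking limits, we get

$$G_x+SG_q=0\qquad\text{for all } S\in\mathcal S(x). \tag{8}$$

Let $\nu=\nu(x)$ be a unit vector orthogonal to $G_q$. Since $n=2$, any two elements of $\mathcal S(x)$ differ by a multiple of $\nu\otimes\nu$. Thus $\mathcal S(x)$ is totally ordered.

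Write $Q_t=Q\circ D\Psi_t(z)$, where $z=(x,\nabla f(x))$ and $t\geq 0$ ranges over the times for which $\Psi_tz$ is defined. Proposition 2.1 and the convexity of $f$ give $Q_t(v,Sv)\ge0$ for all $v\in R^2$ and $S\in\mathcal S(x)$.

Suppose that $S=\nabla^2f(x)$ is neither least nor greatest. Then $\mathcal S(x)$ contains $S-a\,\nu\otimes\nu$ and $S+b\,\nu\otimes\nu$ for some $a,b>0$. Average the inequalities for these two matrices with weights $b/(a+b)$ and $a/(a+b)$. The result is

$$Q_t(v,Sv)\ge-ab\,(\nu\cdot v)^2\,Q_t(0,\nu).$$

By (7), $Q_t(0,\nu)$ decreases strictly from $0$, and the left side is nonincreasing. Hence, for some $c>0$,

$$Q_t(v,\nabla^2f(x)v)\ge c\,(\nu\cdot v)^2\qquad\text{for all } v \text{ and } t. \tag{9}$$

It suffices to show, for each $c>0$, that the measurable set $Z$ on which (9) holds is null.

Otherwise, let $x_0\neq0$ be a density point of $Z$, and put $v=\nu(x_0)$. By Fubini's theorem, every neighborhood of $x_0$ contains a segment $\Sigma$, parallel to $v$, that meets $Z$ in a set of length $l>0$. Take the neighborhood so small that $|\nu\cdot v|\ge1/2$ on $\Sigma$ and no trajectory in $K$ passes over $\Sigma$ twice. The second requirement can be met because a trajectory moves away from the line of $\Sigma$ for a fixed time, during which $f$ drops by a fixed amount, by (6).

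Parametrize $\Sigma$ by arc length $a$, and let $0<\epsilon<\min_\Sigma f$. Follow the trajectory in $K$ over each point of $\Sigma$ until the time $t(a)$ at which $f=\epsilon$. By (6) and the implicit function theorem, $t(a)$ is Lipschitz. The endpoints form a Lipschitz curve $(x_\epsilon(a),q_\epsilon(a))$ with $x_\epsilon$ injective.

At almost every point of $\Sigma\cap Z$, (8) shows that the derivative of this curve is the image under $D\Psi_{t(a)}$ of $(v_1,\nabla^2f\,v_1)$, where $v_1=v-t'(a)G_q$. Since $\nu\cdot v_1=\nu\cdot v$, (9) gives $x_\epsilon'\cdot q_\epsilon'\ge c/4$ there.

Let $N_\epsilon=q_\epsilon/|q_\epsilon|$. This is the unit normal of the strictly convex curve $\{f=\epsilon\}$, so it is also injective in $a$. Since $x_\epsilon'\cdot N_\epsilon=0$, we have $x_\epsilon'\cdot q_\epsilon'\le|q_\epsilon|\,|x_\epsilon'|\,|N_\epsilon'|$. The Cauchy–Schwarz inequality yields

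$$cl^2/4\le\max|q_\epsilon|\int|x_\epsilon'|\,da\int|N_\epsilon'|\,da\le 2\pi\,\max|q_\epsilon|\cdot\operatorname{length}\{f=\epsilon\}.$$

The right side tends to $0$ with $\epsilon$, a contradiction. ∎

**Proposition 2.2.** Let $n=2$, and let $H$ be regular and equal to $H_0$ outside a compact set. Then $H$ has a trace, and the trace belongs to $\mathcal A$.

**Proof.** For large $|s|$, we have $s\cdot w(s)=0$, and the flow is $(s,w)\mapsto(e^{-t}s,e^tw)$. Hence $w(re_\theta)=j(\theta)e_\theta^\perp/r$ with $j$ Lipschitz. The form $q\cdot dx$ is exact on $K$ and differs from $2w\cdot ds$ by an exact form. Thus $j$ has mean zero, and (4) holds with $u'=j$.

For large $r$, the map $s\mapsto x=s-w(s)$ is bi-Lipschitz, and

$$\nabla^2f(x)=2(I-Dw)^{-1}-I,\qquad r^2Dw=u''\,e_\theta^\perp\otimes e_\theta^\perp-u'\,(e_\theta\otimes e_\theta^\perp+e_\theta^\perp\otimes e_\theta). \tag{10}$$

Here $\nabla^2f(x)$ exists exactly when $u''(\theta)$ does. The expression for $\nabla^2f$ is continuous in $(r,\theta,u'')$, and it is injective and increasing in $u''$. So Theorem 1.1 implies (5). ∎

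## 3. Reduction of the Converse to a Problem on the Cylinder

Let $n=2$. For $u\in C^{1,1}(\mathbb T)$ and $r>0$, let $\Gamma(u,r)$ be the closed curve $s=re_\theta$, $w=ru'(\theta)e_\theta^\perp$. We say that a $C^\infty$ function $P(x,q)$ *carries $u$ to $\tilde u$ in time $T$* if:

(i) $P$ has compact support in the set where $|x|$, $|q|$, and $|s|$ all lie in $(e^{-T},1)$;

(ii) the $xx$ and $qq$ Hessian blocks of $H_0+P$ are everywhere negative and positive definite, respectively;

(iii) the trajectories of $H_0+P$ starting on $\Gamma(u,1)$ satisfy $|w|\le|s|=e^{-t}$ on $[0,T]$ and end on $\Gamma(\tilde u,e^{-T})$.

The first proposition joins infinitely many such steps, however large their higher derivatives may be.

**Proposition 3.1.** Suppose that $P_k$ carries $u_k$ to $u_{k+1}$ in time $T_k\ge1$, for $k=0,1,\dots$. Then, for every $r_0>0$, the function $r_0^2u_0$ is a trace of a regular $C^\infty$ Hamiltonian all of whose derivatives vanish at the origin.

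**Proof.** Put $r_{k+1}=e^{-T_k}r_k$, and replace $P_k(z)$ by $r_k^2P_k(z/r_k)$. Choose disjoint closed intervals $J_k\subset(r_k/2,2r_k)$ centered at $r_k$. Take them so short that, on the support of $P_k$, both $|x|$ and $|q|$ lie strictly between $J_{k+1}$ and $J_k$.

Let $\chi_k$ be smooth and nondecreasing, equal to $0$ to the left of $J_k$ and to $1$ to its right. Put

$$\psi_k(r)=\int_r^\infty(1-\chi_k(y))\,y\,dy .$$

Then $0\le\psi_k\le2r_k^2$, and $|q|^2/2+\psi_k(|q|)$ is smooth and convex, with gradient $\chi_k(|q|)q$. For a large constant $R>2$, define

$$D_k=H_0+\chi\big(|x|/(Rr_k)\big)\,\psi_k(|q|)-\chi\big(|q|/(Rr_k)\big)\,\psi_k(|x|).$$

For $|q|<Rr_k$, the $qq$ block of $D_k$ is a convex combination of $I$ and a positive semidefinite matrix. For $|q|>2r_k$, it is $I+O(R^{-2})$. Hence $D_k$ is convex in $q$, and likewise it is concave in $x$.

We have $D_k=0$ when $|x|$ and $|q|$ both lie to the left of $J_k$. We have $D_k=H_0$ when both lie to its right, or when one of them exceeds $2Rr_k$. On the set $|x|=|q|$, we have $\nabla D_k=\chi_k(|x|)\nabla H_0$.

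Now put

$$G=\sum_{j\ge0}\lambda_j\Big(D_j+\sum_{k<j}P_k\Big),\qquad \lambda_j>0,\quad\sum_j\lambda_j=1. \tag{11}$$

Each function in parentheses differs from $H_0$ by a smooth function supported in one fixed compact set. Choose $\lambda_1,\lambda_2,\dots$ so small that the series converges locally uniformly with all derivatives. Then $G$ is $C^\infty$ and equals $H_0$ outside a compact set. Each term vanishes near the origin, so all derivatives of $G$ vanish there.

Near the support of $P_k$, we have $G=(\sum_{j>k}\lambda_j)(H_0+P_k)$. Near any other nonzero point, $G=\sum\lambda_jD_j$, and $D_j=H_0$ for large $j$. Thus the Hessian blocks are definite away from the origin, and $G$ defines a regular Hamiltonian.

Starting on $\Gamma(u_0,r_0)$, concatenate the arcs given by (iii). The resulting curve tends to the origin. Along its $k$th arc, $H_0+P_k=0$, and (i) shows that no other support is met. At points of this arc in the support of $P_k$, the gradient $\nabla G$ is a positive multiple of $\nabla(H_0+P_k)$. At its other points, $|x|=|q|$, and the same holds with the factor $\sum\lambda_j\chi_j(|x|)$.

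The curve is therefore a reparametrized trajectory of $G$, and it lies in $K$. The last argument also applies to its backward continuation by the flow of $H_0$. This gives (4) for $r\ge r_0$, with $u=r_0^2u_0$. ∎

On the cylinder with coordinates $(\theta,v)\in\mathbb T\times R$, put $X=\theta-v$ and $Y=\theta+v$. For a smooth function $g(t,\theta,v)$, consider the system

$$\dot\theta=-g_v/2,\quad \dot v=2v+g_\theta/2;\qquad\text{equivalently,}\qquad \dot X=X-Y-g_Y,\quad \dot Y=Y-X+g_X. \tag{12}$$

Below, $D$ denotes differentiation in all three variables $(t,X,Y)$.

**Proposition 3.2.** Given $T\ge1$, $\gamma\in(0,1/2)$, and $C\geq1$, there is $\lambda>0$ with the following property. Let $g$ be $C^\infty$ on $[0,T]\times\mathbb T\times R$ and vanish for $t\notin[\gamma,T-\gamma]$. Suppose that, for $|v|\le1$,

$$1-g_{XX}\ge\gamma,\qquad 1+g_{YY}\ge\gamma,\qquad|D^2g|\le C,\qquad|g|+|Dg|+|Dg_t|\le\lambda. \tag{13}$$

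If $|u'|\le\lambda$ and the time-$T$ map of (12) sends the graph of $u'$ onto the graph of $\tilde u'$, then some $P$ carries $u$ to $\tilde u$ in time $T$.

**Proof.** Introduce coordinates by $s=e^{-\rho}e_\theta$ and $w=e^{-\rho}(ye_\theta+ve_\theta^\perp)$. Put

$$P=e^{-2\rho}g(\rho,\theta,v)\,\chi(y/\mu)\chi(v/\mu),$$

extended by zero. For small $\mu>0$, (i) holds.

At $w=0$, we have $dX=e^\rho e_\theta^\perp\cdot dx$ and $dY=e^\rho e_\theta^\perp\cdot dq$. On the support of $P$, these identities hold with errors $O(\mu)$. By (13), every term of the Hessian of $P$ not containing $g_{XX}$, $g_{XY}$, or $g_{YY}$ is $O(\lambda/\mu^2)$. Hence

$$P_{xx}=\chi(y/\mu)\chi(v/\mu)\,g_{XX}\,e_\theta^\perp\otimes e_\theta^\perp+O(\mu+\lambda/\mu^2),$$

and the same formula holds for $P_{qq}$ with $g_{YY}$. The constants depend only on $T$ and $C$. Taking first $\mu$ and then $\lambda$ small gives (ii).

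The momenta conjugate to $\rho$ and $\theta$ are $\pi_\rho=-e^{-2\rho}y$ and $\pi_\theta=e^{-2\rho}v$. Where $|y|,|v|<\mu$,

$$(H_0+P)/2=-\pi_\rho+e^{-2\rho}g(\rho,\theta,e^{2\rho}\pi_\theta)/2 .$$

There, (3) gives $\dot\rho=1$ together with (12). On trajectories starting from $\Gamma(u,1)$, the conserved value of $H_0+P$ is zero, so $y=-g/2$. Also $v=O(\lambda)$ on $[0,T]$, by (12). For small $\lambda$, these trajectories remain where $|y|,|v|<\mu$, and (iii) follows. ∎

## 4. Construction of the Hamiltonians

For $g=0$, the flow (12) multiplies $u''$ by $e^{2t}$. Unless $u$ is constant, the slope $dY/dX$ then reaches $0$ or $+\infty$ somewhere. In the equation for this slope, the coefficient $1+g_{YY}$ drives it toward $+\infty$, and $1-g_{XX}$ drives it toward $0$. Near a given smooth curve, we can make either coefficient small at the expense of the other. Condition (5) says that, on most short arcs, only one of them needs to be small. On the remaining arcs we make both small, which is possible because their total length is small.

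**Proposition 4.1.** For each $\sigma\in(0,1/2]$, there are $\delta>0$, $\tilde\sigma\in(0,1/2]$, and $T\ge1$ with the following property. If

$$u\in\mathcal A,\qquad|u'|\le\delta,\qquad|u''|\le1-\sigma,$$

then, for every $\tilde\delta>0$, some $P$ carries $u$ in time $T$ to a function $\tilde u$ satisfying

$$\tilde u\in\mathcal A,\qquad|\tilde u'|\le\tilde\delta,\qquad|\tilde u''|\le1-\tilde\sigma .$$

**Proof.** We choose positive numbers $\kappa,\delta,\omega,\tau,\epsilon,h$ in this order, each sufficiently small in terms of $\sigma$ and its predecessors. The first two depend only on $\sigma$. The others may also depend on $u$ and $\tilde\delta$. The symbols $C$ and $O(\cdot)$ denote bounds depending only on $\sigma$. Bounds $O_\kappa(\cdot)$ may also depend on $\kappa$, and bounds $O_\omega(\cdot)$ on both $\kappa$ and $\omega$.

*Step 1. Partition of the circle.* Divide $\mathbb T$ into cells of equal length $h$. Let $\ell$ be the piecewise affine interpolant of $u'$ at their endpoints, and let $m_I$ be its slope on the cell $I$. Call $I$ *good* if $|u'-\ell|\le\epsilon h$ on $I$ and one of the following holds almost everywhere on $I$:

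$$u''\ge m_I-\epsilon\quad(\text{a lower cell}),\qquad u''\le m_I+\epsilon\quad(\text{an upper cell}).$$

If both hold, we count $I$ as a lower cell. If $u''(a)$ exists and satisfies (5), the cell containing $a$ is good for all sufficiently small $h$. By dominated convergence, we can choose $h$ so that the cells which are not good have total length at most $\omega$.

Let $I^j$ be $I$ with an interval of length $j\omega h$ removed from each end. Mollify $\ell$ with an even nonnegative kernel at scale $\omega h$ to obtain $v_0$, equal to $\ell$ on every $I^1$. Put $m=v_0'$. Then

$$|v_0|\le\delta,\qquad|m|\le1-\sigma,\qquad|v_0-u'|\le Ch .$$

Choose a smooth $\alpha:\mathbb T\to[0,1]$ equal to $1$ on $I^3$ for every good cell $I$, and vanishing outside the union of the corresponding intervals $I^2$. We may assume that the derivatives of $\alpha$ and $m$ of order $j\le2$ are $O((\omega h)^{-j})$. Note that $\int(1-\alpha)=O(\omega)$.

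*Step 2. A smooth reference motion.* Choose $T\geq1$ and a smooth $\varphi$ on $[0,T]$, depending only on $\sigma$, with $\varphi=e^{2t}$ near $0$, $\varphi=0$ near $T$, and

$$0\le\varphi\le1+\sigma/4,\qquad-\sigma/4\le\dot\varphi\le2\varphi .$$

Such a function rises briefly and then descends slowly. We have $|m\varphi|\le1-\sigma/2$ and $|m(\varphi-\dot\varphi)|\le1-\sigma/2$.

Take $\kappa$ so small that $\varphi=e^{2t}$ on $[0,\kappa]$ and $\varphi=0$ on $[T-\kappa,T]$. Choose a smooth $\beta:[0,T]\to[\kappa,1]$, equal to $1$ on these two intervals, such that $B(t)=\int_0^t\beta=O(\kappa)$.

Subtract from $1-\alpha$ and $m(1-\alpha)$ their means, and let $\zeta_1,\zeta_2$ be the periodic primitives vanishing at $0$. Both means and both primitives are $O(\omega)$. Define

$$\bar\theta(t,a)=a+(e^{t-B}-1)\zeta_1(a),\qquad\bar v(t,a)=\varphi\,v_0(a)+(e^{t+B}-\varphi)\zeta_2(a)+d(t),$$

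where $d(t)$ is determined by

$$A(t):=\int_{\mathbb T}\bar v\,\bar\theta_a\,da=e^{2t}\int_{\mathbb T}v_0\,da. \tag{14}$$

Put $\bar X=\bar\theta-\bar v$ and $\bar Y=\bar\theta+\bar v$.

This motion starts at $(a,v_0(a))$. On $[0,\kappa]$ and $[T-\kappa,T]$, it solves (12) with $g=0$. The functions $\bar X-a$, $\bar Y-a$, and their first three time derivatives are $O_\kappa(\delta+\omega)$. Since $\int v_0=O(h)$ and $\varphi(T)=0$,

$$\bar v(T,\cdot)=O(\omega). \tag{15}$$

For $\bar\xi=\bar X_a$, direct differentiation gives

$$\begin{aligned}\bar\xi&=\alpha(1-m\varphi)+(1-\alpha)(e^{t-B}-me^{t+B})+O(\omega),\\ \bar\xi-\bar\xi_t&=\alpha\big(1-m(\varphi-\dot\varphi)\big)+(1-\alpha)\beta\,(e^{t-B}+me^{t+B})+O(\omega).\end{aligned} \tag{16}$$

The same formulas hold for $\bar\eta=\bar Y_a$ with $m$ replaced by $-m$. Thus $\bar\xi$, $\bar\eta$, and $\bar M=\bar\eta/\bar\xi$ lie in $[1/C,C]$. Put

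$$b=(\bar\xi-\bar\xi_t)/\bar\eta,\qquad c=(\bar\eta-\bar\eta_t)/\bar\xi,$$

$$b_1=(1-\beta)\,\alpha\big(1-m(\varphi-\dot\varphi)\big)/\bar\eta,\qquad c_1=(1-\beta)\,\alpha\big(1+m(\varphi-\dot\varphi)\big)/\bar\xi .$$

By (16), $\bar\eta(b-b_1)$ is, up to $O(\omega)$, the product of $\beta$ and a convex combination of two numbers in $[1/C,C]$. The same holds for $\bar\xi(c-c_1)$. Since $\omega$ is small compared with $\kappa\le\beta$,

$$0\le b_1,c_1\le C,\qquad\beta/C\le b-b_1\le C\beta,\qquad\beta/C\le c-c_1\le C\beta. \tag{17}$$

The definitions also give

$$\bar M_t=-c+b\bar M^2. \tag{18}$$

*Step 3. A Hamiltonian for the reference motion.* Let $\hat a(t,X)$ and $\check a(t,Y)$ be the inverses of $\bar X(t,\cdot)$ and $\bar Y(t,\cdot)$ on the real line. Put $F=\bar X-\bar Y-\bar X_t$, and define $g_0=W(t,Y)-V(t,X)$ by

$$W(t,\bar Y(t,a))=\int_0^aF\,\bar\eta\,da,\qquad V(t,\bar X(t,a))=\int_0^a(\bar Y-\bar X-\bar Y_t)\,\bar\xi\,da .$$

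Over one period, the difference of these integrals is

$$-4A+2\int_{\mathbb T}(\bar v_t\bar\theta_a-\bar\theta_t\bar v_a)\,da=-4A+2\dot A=0,$$

by (14). So $g_0$ is well defined on the cylinder. It vanishes on $[0,\kappa]$ and $[T-\kappa,T]$. The reference motion solves (12) with $g=g_0$, and

$$1+(g_0)_{YY}=b(t,\check a),\qquad1-(g_0)_{XX}=c(t,\hat a),\qquad(g_0)_{XY}=0 .$$

We claim that, for $|v|\le1$,

$$|g_0|+|Dg_0|+|D(g_0)_t|=O_\kappa(\delta+\omega). \tag{19}$$

By periodicity, we may restrict $a$ to a bounded interval. At $Y=\bar Y(t,a)$, we have $W_Y=F$ and

$$W_t=F_1:=\int_0^a(F\bar\eta)_t\,da-F\bar Y_t .$$

The functions $W$, $F$, $F_1$, $(F_1)_t$, and $(F_1)_a=F_t\bar\eta-F_a\bar Y_t$ are all $O_\kappa(\delta+\omega)$. None of them involves a derivative of $\alpha$ or $m$. The first derivatives of $\check a$ are $O_\kappa(1)$, so the chain rule gives the required bounds for $W$. The function $V$ is treated in the same way.

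*Step 4. Transfer of curvature between the two variables.* Put

$$k=-b_1\ \text{ on lower cells},\qquad k=c_1/\bar M^2\ \text{ on upper cells},\qquad k=0\ \text{ elsewhere}.$$

This is a smooth function of $(t,a)$, bounded by $C$, which vanishes when $\beta=1$ or $\alpha=0$.

Choose a smooth $\Lambda$ supported in $[-\tau,\tau]$, with $\Lambda(y)=y^2/2$ near $0$ and $-\tau\le\Lambda''\le1$. For example, let $\Lambda''$ be a very narrow bump of height $1$, with small corrections on $\tau/2<|y|<\tau$ that bring $\Lambda'$ and $\Lambda$ back to zero. Then $|\Lambda|,|\Lambda'|\le\tau$. Define

$$\Delta=Y-\bar Y(t,\hat a(t,X)),\qquad g_1=h^2k(t,\hat a)\,\Lambda(\Delta/h),\qquad g=g_0+g_1 .$$

The gradient of $g_1$ vanishes where $\Delta=0$, so the reference motion still solves (12).

We have $\Delta_Y=1$, $\Delta_X=-\bar M$, and $\Delta_t=O_\kappa(\delta+\omega)$. The second derivatives of $\Delta$ are $O_\omega(1/h)$. The derivatives of $k(t,\hat a)$ of order $j\le2$ are $O_\omega(h^{-j})$. Therefore

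$$|g_1|+|Dg_1|=O_\omega(\tau),\qquad D^2g_1=k\,\Lambda''\,D\Delta\otimes D\Delta+O_\omega(\tau). \tag{20}$$

With $k$ and $\bar M$ evaluated at $(t,\hat a)$, it follows that

$$\begin{aligned}1+g_{YY}&=b(t,\check a)+k\Lambda''+O_\omega(\tau),\\1-g_{XX}&=c(t,\hat a)-k\bar M^2\Lambda''+O_\omega(\tau),\\ g_{XY}&=-k\bar M\Lambda''+O_\omega(\tau).\end{aligned} \tag{21}$$

Where $\Lambda''\ne0$, we have $|\check a-\hat a|\le C\tau h$, and hence $b(t,\check a)=b(t,\hat a)+O_\omega(\tau)$. By (17), the first two expressions in (21) are at least $\kappa/C$ once $\tau$ is small. Also $|D^2g|\le C$.

Proposition 3.2, with $\gamma=\kappa/C$, now supplies a number $\lambda$ depending only on $\sigma$ and $\kappa$. By (19) and (20), we can choose $\delta\le\lambda$, and then $\omega$ and $\tau$, so that all of (13) holds.

*Step 5. Slopes of the transported curve.* Let $(X(t,a),Y(t,a))$ be the solution of (12) starting at $\theta=a$, $v=u'(a)$. The vector field is Lipschitz in $(X,Y)$ with constant $C$. So this solution stays within $Ch$ of $(\bar X(t,a),\bar Y(t,a))$, and within $C\epsilon h$ if $a\in I^1$ for a good cell $I$.

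Where $u''(a)$ exists, $\xi=X_a$ and $\eta=Y_a$ start from $1-u''(a)$ and $1+u''(a)$, and they satisfy

$$\dot\xi=(1-g_{XY})\xi-(1+g_{YY})\eta,\qquad\dot\eta=(1+g_{XY})\eta-(1-g_{XX})\xi. \tag{22}$$

The coefficients are bounded by $C$, so $1/C\le|(\xi,\eta)|\le C$. We shall prove that

$$1/C\le\xi\le C,\qquad 1/C\le\eta\le C\qquad\text{on }[0,T]. \tag{23}$$

First let $a\in I^1$, with $I$ good. For small $\epsilon$, we have $\Lambda''(\Delta/h)=1$ along the solution, and $\hat a,\check a$ can be replaced by $a$ in (21) without changing the order of the errors. The slope $M=\eta/\xi$ then satisfies

$$\dot M=-c+bM^2+k(M-\bar M)^2+O_\omega(\tau)(1+M^2).$$

If $I$ is a lower cell, put $E=M-\bar M$. By (18),

$$\dot E=2b\bar ME+(b-b_1)E^2+O_\omega(\tau)(1+E^2),\qquad-C\epsilon\le E(0)\le C .$$

The solution $E(0)\exp\int_0^t2b\bar M$ of the linear part lies in $[-C\epsilon,C_1]$, with $C_1$ depending only on $\sigma$. By (17), $\int_0^T(b-b_1)\,dt=O(\kappa)$. As long as $|E|\le C_1+1$, variation of constants shows that $E$ differs from this linear solution by $O(\kappa)$. For small $\kappa$, the bound therefore persists on $[0,T]$, and $-O(\kappa)\le E\le C$. Thus $1/C\le M\le C$.

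If $I$ is an upper cell, put $E=1/M-1/\bar M$ instead. Then

$$\dot E=2(c/\bar M)E+(c-c_1)E^2+O_\omega(\tau)(1+E^2),\qquad-C\epsilon\le E(0)\le C,$$

and the same argument applies. In both cases (23) follows.

The remaining values of $a$ lie in finitely many closed intervals $J$ whose endpoints are of the kind just treated. On the $\omega h$-neighborhood of such an interval, $\alpha=0$. Suppose that $X(t,\cdot)$ and $Y(t,\cdot)$ are increasing on $J$ for all $t\le t_*$. This is true for $t_*=0$.

Comparison with the two endpoints shows that, along every solution starting in $J$, both $\hat a$ and $\check a$ stay within $C\epsilon h<\omega h$ of $J$ up to time $t_*$. Hence $g_1$ vanishes near these solutions, and by (17) the system (22) takes the form

$$\dot\xi=\xi+O(\beta)\eta,\qquad\dot\eta=\eta+O(\beta)\xi .$$

Consequently, $e^{-t}\xi$ and $e^{-t}\eta$ are at least $\sigma-O(\kappa)\ge\sigma/2$ on $[0,t_*]$. Since $\xi$ and $\eta$ are Lipschitz in $t$, uniformly in $a$, monotonicity persists for a fixed time beyond $t_*$. Repeating the argument reaches $T$ and proves (23).

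*Step 6. The final curve.* By (23), $a\mapsto\theta(T,a)$ is a bi-Lipschitz homeomorphism of $\mathbb T$. The final curve is thus the graph of a Lipschitz function of $\theta$. Its slope $(\eta-\xi)/(\eta+\xi)$ is at most $1-\tilde\sigma$ in absolute value, where $\tilde\sigma\in(0,1/2]$ depends only on $\sigma$.

Along (12),

$$(d/dt)\oint v\,d\theta=2\oint v\,d\theta+\tfrac12\oint(g_\theta\,d\theta+g_v\,dv)=2\oint v\,d\theta .$$

The integral vanishes initially, so the final function has mean zero and can be written as $\tilde u'$. By (15), $|\tilde u'|\le O(\omega)+Ch\le\tilde\delta$.

It remains to check that $\tilde u\in\mathcal A$. Let $(A_{ij}(a))$ be the Jacobian of the time-$T$ map at $(a,u'(a))$, in the coordinates $(\theta,v)$. It is continuous in $a$ and has positive determinant. As in Proposition 2.1, $\tilde u''$ exists at $\theta(T,a)$ exactly when $u''$ exists at $a$, and then

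$$\tilde u''(\theta(T,a))=\frac{A_{21}(a)+A_{22}(a)u''(a)}{A_{11}(a)+A_{12}(a)u''(a)} .$$

By (23), the denominator is at least $1/C$. For fixed $a$, it therefore stays positive when $u''(a)$ is replaced by any number between the lower and upper limits of $u''$ at $a$. On that interval the fraction is increasing, so it sends these limits to the corresponding limits of $\tilde u''$. Bi-Lipschitz maps preserve null sets, and hence $\tilde u\in\mathcal A$.

Proposition 3.2 now provides $P$. ∎

**Proof of Theorem 1.2.** Clearly (c) implies (b), and Proposition 2.2 shows that (b) implies (a).

Assume (a). In the notation of Proposition 4.1, put $\sigma_0=1/2$, $\sigma_{k+1}=\tilde\sigma(\sigma_k)$, and $\delta_k=\delta(\sigma_k)$. Choose $r_0$ so large that $u_0=u/r_0^2$ satisfies $|u_0'|\le\delta_0$ and $|u_0''|\le1/2$. Apply Proposition 4.1 repeatedly, with $\tilde\delta=\delta_{k+1}$ at the $k$th step. This yields functions $u_k\in\mathcal A$ and perturbations $P_k$ carrying $u_k$ to $u_{k+1}$. Proposition 3.1 gives (c). ∎

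**Proof of Theorem 1.3.** First let $n=2$. Choose a measurable set $Z\subset\mathbb T$ such that $Z$ and its complement have positive measure in every arc. Let $u\in C^{1,1}(\mathbb T)$ satisfy $u''=1_Z-|Z|/(2\pi)$ almost everywhere. The two values are the lower and upper limits of $u''$ at every point, so $u\in\mathcal A$. Let $G^\flat$ be the Hamiltonian constructed for $u$ in the preceding proof.

Fix one of the two values and an integer $j\geq1$. The set of $\theta$ at which some difference quotient of $u'$, with step less than $1/j$, is within $1/j$ of that value is open and dense. Hence $u''$ fails to exist on a residual set. By (10), both assertions of the theorem hold for large $|x|$. By (6), every nonzero trajectory in $K$ tends to infinity in backward time. Proposition 2.1 therefore extends both assertions to $R^2\setminus\{0\}$.

For $n>2$, write $z=(z',z'')\in R^4\times R^{2n-4}$ and put $G^\times=G^\flat(z')+H_0(z'')$. Its value function is the planar one plus $|x''|^2/2$. So $G^\times$ has all the required properties except definiteness at points with $z'=0$, $z''\ne0$.

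To repair this, for each integer $j$ let $a_j(z'')\geq0$ be smooth and positive exactly where $2^{-j-1}<|z''|<2^{-j+1}$. Put

$$E_j=a_j(z'')^2\,\chi(2^{j+2}|z'|)\,H_0(z').$$

Its support lies in $\{|z'|\le|z''|\}$. Where $2^{j+2}|z'|\le1$, the $qq$ Hessian form of $G^\times+\epsilon E_j$ at $(\eta',\eta'')$ is at least

$$|\eta''|^2+\epsilon\big(a_j^2|\eta'|^2-C_ja_j|\eta'||\eta''|-C_j|\eta''|^2\big)\ge\big(|\eta''|^2+\epsilon a_j^2|\eta'|^2\big)/2$$

for small $\epsilon>0$. On the rest of the support, $G^\times$ is uniformly definite. The $xx$ block is treated in the same way.

Taking a countable convex combination of these functions and $G^\times$, with rapidly decreasing positive weights, gives a regular $C^\infty$ Hamiltonian $G=G^\times+E$. We can arrange that $|D^2E|\le1/100$ everywhere. Since $\nabla E$ vanishes where $z'=0$ or $z''=0$, we have $|E_{z'}|\le|z'|/100$ and $|E_{z''}|\le|z''|/100$.

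By (3),

$$(d/dt)\big(|w''|^2-|s''|^2\big)\ge|s''|^2+|w''|^2 .$$

On $K$, this forces $|w''|\le|s''|$, and then (3) gives $|z''(t)|\le\sqrt2\,e^{-t/2}|z''(0)|$. On the other hand, the subspace $z'=0$ is invariant, and $|\dot z'|\le|z'|/4$ near the origin, because all derivatives of $G^\flat$ vanish there.

For small $\epsilon$, every trajectory in $K$ with $z'\neq0$ therefore enters the relatively open set

$$\Omega=\{z\in K\mid f(x)<\epsilon,\ |z'|>2|z''|\}.$$

Trajectories starting in $\Omega$ remain where $|z'|>|z''|$, and there $G=G^\times$. Thus $\Omega$ is also an open part of the stable manifold of $G^\times$, and both assertions hold over $\Omega$. Proposition 2.1 extends them to the set where $(x_1,x_2)\neq(0,0)$, which is open and dense in $R^n$. ∎
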